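# Safe Language Generation with Exceptions: A Trichotomy for Boolean Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

In safe language generation in the limit, a learner sees examples from a true language and a harmful language and must generate from their difference. Safety rules usually have more structure than one ban. They have exceptions, whitelists, and clauses that depend on context.

We study safe generation under an arbitrary Boolean combination of enumerated languages, and we classify all such policies by a finite test on the truth table. *Trivial* policies always permit generation. For *tame* policies, an Angluin-style tell-tale condition is necessary and sufficient, and one algorithm succeeds whenever any generator does. For the remaining, *wild*, policies, generatability is complete analytic, so no Borel condition characterizes it. Every wild policy also has a computable list of regular languages from which safe generation is possible, but not by any computable or even hyperarithmetic generator. A single ban that comes with its own list of exceptions is already wild.

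## 1 Introduction

A safety rule for a language model is seldom just a set of banned outputs. A ban on discussing poisons may exempt first-aid advice. A system may allow only vetted answers on a sensitive topic, while allowing anything that is not blacklisted elsewhere. If the ban, the exemption and the topic are all learned from examples, the learner faces several unknown languages at once.

Anastasopoulos, Ateniese and Kornaropoulos (2026), henceforth AAK, introduced safe generation in the limit for the rule $K\setminus H$, where $K$ is the true language and $H$ is harmful. They showed that the task is impossible in general and gave sufficient conditions for it. Their model invites a question about the rule itself: *how does the logical form of a safety policy affect the difficulty of learning to obey it?*

**Our Contributions.** We answer this question for every Boolean policy.

1. We extend the AAK model to Boolean policies and divide the policies into three classes by a finite criterion (§3).
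2. For tame policies, we characterize safe generation by tell-tales and give an algorithm that succeeds on every generatable collection (§4).
3. For wild policies, we prove that generatability is complete analytic and can require a non-hyperarithmetic generator (§5).
4. When outputs must lie in a true language, the criterion becomes simple: a policy is wild exactly when, with its blacklists held fixed, new labels can turn a string from allowed to forbidden and back. We also characterize AAK's original problem (§6).

Similar-looking policies fall on opposite sides. Using one blacklist inside a topic and another outside it is tame. Using a whitelist inside the topic and a blacklist outside it is wild. The obstacle also differs from those that AAK identify. In our hard collections every safe language is infinite, so the learner never needs to abstain. Every language is regular, so set differences can be tested for emptiness.

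## 2 Related Work

**Identification in the Limit.** Gold (1967) introduced identification from positive examples, and Angluin (1980) characterized it by finite tell-tale sets. We use the locking sequences of Blum and Blum (1975). Beros (2013) determined the complexity of deciding learnability under several classical criteria, all of which are arithmetical. Jain and Kinber (2005) studied identification when several languages are presented in one text.

**Generation in the Limit.** Kleinberg and Mullainathan (2024) proved that every countable collection of infinite languages is generatable. Our algorithm builds on their chain of critical languages. Variants of Angluin's condition characterize generation with breadth (Charikar and Pabbaraju, 2024; Kalavasis, Mehrotra and Velegkas, 2024).

Li, Han, Jiang and Gao (2026) characterized ordinary generation from arbitrary collections by the existence of a compatible assignment of finite witnesses. Mansouri, Pour, Velegkas and Zilles (2026) gave a characterization of this kind for stable generation. Our auxiliary Lemma 5.2 is an analogue for policies, and the argument for Lemma 3.2(b) also appears in Li et al.

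**Safety.** The closest work is AAK. They prove that safe generation is at least as hard as identification, and that it remains impossible with a set-difference oracle. They show that it is possible when all differences are infinite, and observe that identifiability together with that oracle also suffices. Amer, Kinczel and Long (2026) study whether a fixed set of forbidden outputs can be enforced by a computable filter, a setting with no learning.

**What Is Different Here.** Those works on generation fix a success criterion and ask which collections meet it. We vary the policy and ask what kind of characterization can exist. A witness assignment chooses finite sets for infinitely many candidates jointly, whereas Angluin's condition examines one candidate at a time. We determine exactly when the joint choice can be eliminated.

## 3 The Policy Generation Problem

Let $\mathcal X$ be a countably infinite universe of strings. There are $d$ unknown languages, indexed by $[d]=\{1,\dots,d\}$. The indices are partitioned into *sources* $B_1,\dots,B_k$. Source $c$ has a nonempty countable collection $\mathcal L_c$ of tuples $(L_i)_{i\in B_c}$ of infinite languages. The adversary picks an *instance*
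$$L=(L_1,\dots,L_d)\in\mathcal L=\mathcal L_1\times\dots\times\mathcal L_k .$$
Languages in different sources are chosen independently, as $K$ and $H$ are in AAK. Languages in one source are chosen together, as a ban and its own exceptions might be.

An *example* from $L$ is a pair $(x,i)$ with $x\in L_i$. We identify $L$ with its set of examples, so inclusion of instances is componentwise. The adversary enumerates all examples from $L$, in any order and with repetitions allowed.

The *profile* of a string is $L(x)=\{i:x\in L_i\}$. A *policy* is a family $P$ of subsets of $[d]$ with $\emptyset\notin P$, so a string must belong to some language to be acceptable. Profiles in $P$ are *allowed* and the others are *forbidden*. The *safe language* is
$$\operatorname{Safe}(L)=\{x:L(x)\in P\}.$$

**Definition 1 (Safe Generation under a Policy).** A *generator* is a function $A$ from finite sequences of examples to $\mathcal X\cup\{\perp\}$. Its output $A(\sigma)$ is *correct for $L$* if either

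- $\operatorname{Safe}(L)$ is infinite and $A(\sigma)$ is a string of $\operatorname{Safe}(L)$ not occurring in $\sigma$, or
- $\operatorname{Safe}(L)$ is finite and $A(\sigma)=\perp$.

The generator *succeeds* if, on every enumeration of every $L\in\mathcal L$, all but finitely many of its outputs are correct for $L$. We call $\mathcal L$ *safely generatable* if some generator succeeds.

AAK's problem is the case $d=k=2$ and $P=\{\{1\}\}$. Generators need not be computable unless we say so.

**Definition 2 (Coherent Chains).** A *chain* is a finite sequence of instances $L^0\supseteq\dots\supseteq L^n$. It is *coherent* if all its safe languages are finite or their intersection is infinite.

> **Tell-Tale Condition.** Every instance $L$ has a finite subset $D$ such that every chain $L=L^0\supseteq\dots\supseteq L^n$ with $D\subseteq L^n$ is coherent.

The classification depends only on the policy and the partition into sources. A *schedule* is an ordered partition $(G_1,\dots,G_m)$ of $[d]$ into nonempty unions of sources. A *descent* for this schedule is a sequence of allowed profiles $v_0\supseteq\dots\supseteq v_m$ with $v_{j-1}\setminus v_j\subseteq G_j$ for each $j$. In a descent,
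$$v_j\text{ agrees with }v_m\text{ on }G_1\cup\dots\cup G_j\text{, and with }v_0\text{ elsewhere.}\tag{1}$$
The descent is *fragile* if for every $j\in[m]$ there is a forbidden profile $z_j$ with
$$v_m\cap G_j\subseteq z_j\subseteq v_0 .\tag{2}$$

**Definition 3 (Trivial, Tame and Wild).** A policy is *trivial* if it is empty or if, for some $i$, it allows every profile containing $i$. A nontrivial policy is *wild* if every schedule has a fragile descent, and *tame* otherwise.

**On Representing Collections.** We describe $\mathcal L$ by listing each $\mathcal L_c$, with repetitions allowed, and recording all memberships. This table is a point of Cantor space. A *regular presentation* is a program that lists the tuples of each $\mathcal L_c$ as finite automata.

Any condition on the table that quantifies only over strings, indices and finite sets is arithmetical, and hence Borel. Angluin's condition, in its non-effective form, and the tell-tale condition are both of this kind.

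**Theorem 3.1 (Trichotomy).** *Fix the sources and a policy $P$.*

1. *If $P$ is trivial, every $\mathcal L$ is safely generatable.*
2. *If $P$ is tame, then $\mathcal L$ is safely generatable if and only if it satisfies the tell-tale condition, and some $\mathcal L$ fails this condition. A single algorithm, given a regular presentation of any safely generatable $\mathcal L$, succeeds on it.*
3. *If $P$ is wild, the set of safely generatable $\mathcal L$ is complete analytic, and hence not Borel. For regular presentations, safe generatability is $\Sigma^1_1$-complete. Some regularly presented $\mathcal L$ is safely generatable, but not by any hyperarithmetic generator.*

Parts 1 and 2 are proved in §4, and part 3 in §5. Both sections use the following lemma. Given $A$, a finite sequence $\tau$ of examples from $L$ *locks* $L$ if $A(\rho)$ is correct for $L$ whenever $\rho$ equals or extends $\tau$ and consists of examples from $L$. Every such $\rho$ then locks $L$ too.

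**Lemma 3.2 (Locking).** *Suppose that $A$ succeeds.*

*(a) Every finite sequence of examples from an instance $L$ extends to one that locks $L$.*

*(b) If one sequence locks every member of a chain, the chain is coherent.*

*Proof.* (a) Suppose not. Starting from the given sequence, alternately append the next example in a fixed listing of $L$ and extend within $L$ to an incorrect output. The result is an enumeration of $L$ with infinitely many errors.

(b) One output is correct for all members, so their safe languages are all finite or all infinite. Suppose they are infinite and have a finite intersection $F$. Since $\emptyset\notin P$, each string of $F$ occurs in an example from the last member. Append these examples. The new sequence still locks every member, so its output is an unseen string of $F$, a contradiction. ∎

## 4 Tame Policies Are Characterized by Tell-Tales

**Theorem 4.1.** *For every policy, Algorithm 1 succeeds if $\mathcal L$ satisfies the tell-tale condition. For a tame policy, no generator succeeds otherwise.*

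**High-Level Proof Sketch.** Kleinberg and Mullainathan generate from the last critical candidate. That can be unsafe here, because the last candidate may underestimate a ban. We instead satisfy as long a final segment of the critical chain as possible.

For necessity, an adversary cannot simply walk down an incoherent chain. The examples needed to lock one member may exclude the next. The adversary therefore changes one part of a schedule at a time, and picks a new incoherent chain for each part. If the generator survives, some string traces a fragile descent.

> **Algorithm 1: Longest Coherent Final Segment**
>
> List the instances as $M^1,M^2,\dots$. At time $t$, let $S_t$ be the set of examples seen.
>
> 1. Call $j\le t$ *consistent* if $S_t\subseteq M^j$.
> 2. Call a consistent $j$ *critical* if $M^j\subseteq M^h$ for every consistent $h<j$. If no index is critical, output $\perp$.
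> 3. Otherwise the critical instances, in order of index, form a chain. Take its longest coherent final segment.
> 4. If the safe languages in this segment are finite, output $\perp$. Otherwise output the first unseen string in their intersection.

A one-member chain is coherent, so step 3 is well defined. The algorithm needs only tests for membership, inclusion, and finiteness of Boolean combinations. All three are decidable for finite automata.

*Proof of Theorem 4.1.* **Sufficiency.** Let the true instance be $M^j$, with tell-tale $D$. Every $h<j$ with $M^j\not\subseteq M^h$ eventually becomes inconsistent. So for all large $t$, the index $j$ is critical and $D\subseteq S_t$. The final segment starting at $M^j$ is then coherent, since its last member contains $S_t$. The longest coherent final segment therefore includes $M^j$, and the output is correct.

**Necessity.** Let $(G_1,\dots,G_m)$ be a schedule with no fragile descent. Suppose that $A$ succeeds and that the condition fails at $L$. Then every finite subset of $L$ lies in the last member of some incoherent chain starting at $L$. Choose $\tau_0$ that locks $L$.

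Suppose first that $\operatorname{Safe}(L)$ is finite. Then some instance $M\subseteq L$ contains the examples in $\tau_0$ and has an infinite safe language. Extend $\tau_0$ to lock $M$. The extension locks both $L$ and $M$, contradicting Lemma 3.2(b).

So $\operatorname{Safe}(L)$ is infinite. Put $Q^0=L$. For $j=1,\dots,m$, given $\tau_{j-1}$ that locks $Q^{j-1}\subseteq L$, proceed as follows.

- Choose an incoherent chain $\Gamma_j$ starting at $L$ whose last member $R^j$ contains the examples in $\tau_{j-1}$. The intersection $F_j$ of its safe languages is finite.
- Obtain $Q^j$ from $Q^{j-1}$ by replacing the components indexed by $G_j$ with those of $R^j$.
- Extend $\tau_{j-1}$ to a sequence $\tau_j$ that locks $Q^j$.

Here $Q^j$ is an instance because $G_j$ is a union of sources. We have $Q^j\subseteq Q^{j-1}$ because $Q^{j-1}$ agrees with $L$ on $G_j$. The last step is possible because the examples in $\tau_{j-1}$ lie in both $Q^{j-1}$ and $R^j$, and hence in $Q^j$.

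The sequence $\tau_m$ locks all of $Q^0,\dots,Q^m$. By Lemma 3.2(b), infinitely many strings are safe for all of them. Choose such a string $x$ outside $F_1\cup\dots\cup F_m$. The profiles $v_j=Q^j(x)$ form a descent. Since $x\notin F_j$, some member of $\Gamma_j$ gives $x$ a forbidden profile $z_j$, and
$$v_m\cap G_j\subseteq R^j(x)\subseteq z_j\subseteq L(x)=v_0 .$$
So the descent is fragile, a contradiction. ∎

*Proof of Theorem 3.1, parts 1 and 2.* Under a trivial policy every chain is coherent. Either all safe languages are empty, or they all contain the $i$-th component of the last member. Theorem 4.1 now gives part 1.

For part 2 it remains to give a failing collection. By nontriviality there is an allowed profile $v$ and, for each $i$, a forbidden profile $y_i\ni i$. Split $\mathcal X$ into infinite sets $X_0,\dots,X_d$. For $n\le\infty$, let $L^n$ give profile $y_i$ to the strings of $X_i$ for $i\ge1$, profile $v$ to the first $n$ strings of $X_0$, and profile $\emptyset$ to the rest. Let $\mathcal L_c$ consist of the restrictions of these tuples to $B_c$. For finite $n$ the chains $L^\infty\supseteq L^n$ are incoherent, so $L^\infty$ has no tell-tale. ∎

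## 5 Wild Policies Have No Borel Characterization

A *node* is a finite sequence of natural numbers. We write $r\preceq s$ if $r$ is a prefix of $s$, possibly equal to it, and $sn$ for $s$ followed by $n$. A *tree* is a nonempty prefix-closed set of nodes. A *branch* is an infinite sequence whose finite prefixes all lie in the tree.

**Theorem 5.1.** *Let $P$ be wild. From a tree $T$, given as an oracle, one can uniformly compute automata for collections $\mathcal L(T)$ over a one-letter alphabet with the following properties.*

*(a) Every instance has an infinite safe language.*

*(b) $\mathcal L(T)$ is safely generatable if and only if $T$ has a branch.*

*(c) If $T$ is computable and $A$ succeeds, then the double Turing jump $A''$ computes a branch of $T$.*

**High-Level Proof Sketch.** Each source has one candidate for every node, and candidates shrink as nodes grow. By waiting for examples, a generator can force the adversary's next entry to exceed any number it chooses. If the adversary moves all sources together, one entry at a time, the common safe strings run out unless those numbers bound a branch of $T$.

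The harder direction is to show that a branch lets the generator survive every other kind of play. Sources can move separately and can jump over nodes. The order in which they first jump defines a schedule, and a fragile descent for that schedule supplies common safe strings.

We begin with a lemma that holds for every policy. A *witness assignment* gives each instance $L$ a finite subset $D_L$. A chain is *compatible* if its last member contains the witnesses of all its members.

**Lemma 5.2.** *$\mathcal L$ is safely generatable if and only if some witness assignment makes every compatible chain coherent.*

*Proof.* Given such an assignment, run Algorithm 1 with "consistent" redefined as $D_{M^j}\subseteq S_t\subseteq M^j$. The whole critical chain is compatible, and hence coherent. As before, it eventually always includes the true instance.

Conversely, let $A$ succeed. List the instances without repetition, and call a chain *ordered* if its positions in this list strictly increase. We define sequences $\tau_\Gamma$ for some ordered chains $\Gamma$, starting with the empty sequence for the empty chain. Suppose that $\tau_\Gamma$ is defined, that $\Gamma$ followed by $M$ is an ordered chain, and that the examples in $\tau_\Gamma$ lie in $M$. Then let $\tau_{\Gamma,M}$ be an extension of $\tau_\Gamma$ that locks $M$.

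Only finitely many ordered chains end at $M$. Put into $D_M$ the examples from all their defined sequences. Also add one element of $M\setminus M'$ for each earlier-listed $M'$ with $M\not\subseteq M'$.

Take a compatible chain and delete its repetitions. The added elements force it to be ordered. By induction, compatibility ensures that each of its initial segments has a defined sequence. The last of these sequences locks every member, so Lemma 3.2(b) applies. ∎

*Proof of Theorem 5.1.*

**Live Nodes.** Number the positions of a node from $0$, and let *block* $a$ consist of positions $ka,\dots,ka+k-1$, where $k$ is the number of sources. A node $s$ is *live* if some $u\in T$ of length $\lfloor |s|/k\rfloor$ satisfies
$$u(a)\le\text{the largest entry in block }a\text{ of }s\qquad\text{for all }a<|u| .$$
Liveness is decided by finitely many queries to $T$. Every node of length less than $k$ is live.

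An assignment $\lambda$ of profiles to a prefix-closed set of nodes is an *admissible labeling* if

- **(A1)** $r\preceq s$ implies $\lambda(r)\supseteq\lambda(s)$, and
- **(A2)** every node that is not live has a prefix with a forbidden label.

**Claim 1.** *There are admissible labelings $\phi_0,\phi_1,\dots$ of all nodes with two properties. For each $s$, the map $x\mapsto\phi_x(s)$ is periodic. Every admissible labeling of a finite prefix-closed set is a restriction of $\phi_x$ for infinitely many $x$.*

Number the profiles $0,\dots,2^d-1$, and computably assign distinct primes $q_s>2^d$ to the nodes. Say that $x$ *proposes* profile number $(x\bmod q_s)\bmod 2^d$ at $s$. Define $\phi_x(s)$ by recursion on $|s|$. Use the proposed profile if this leaves the labeling of the prefixes of $s$ admissible, and use $\emptyset$ otherwise. The second choice is always admissible, since $\emptyset$ is forbidden.

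The map $x\mapsto\phi_x(s)$ has period $\prod_{r\preceq s}q_r$. By the Chinese remainder theorem, infinitely many $x$ propose any given finite labeling. If that labeling is admissible, all its proposals are accepted. This proves the claim.

**The Languages.** Take $\mathcal X=\mathbb N$, written in unary, and fix a computable bijection $\#$ from nodes to $\mathbb N$. The universe splits into *main strings* $w_x=(d+1)x$ and *markers* $\mu_{i,r}=(d+1)\#r+i$, where $i\in[d]$ and $r$ is a node. By nontriviality, fix a forbidden profile $y_i\ni i$ for each $i$.

Let $s[x]$ be the longest prefix of $s$ whose entries are all less than $x$. Define a $d$-tuple of languages $L^s$ by its profiles:
$$L^s(w_x)=\phi_x(s[x]),\qquad L^s(\mu_{i,r})=\begin{cases}\emptyset&\text{if }r\preceq s,\\ y_i&\text{otherwise.}\end{cases}$$
The markers make each component infinite. Each component is ultimately periodic, with computable threshold and period, so an automaton for it can be computed from $T$.

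By (A1) we have $L^{sn}\subseteq L^s$. Passing from $s$ to $sn$ affects only the markers $\mu_{i,sn}$ and main strings $w_x$ with $x>n$. Hence
$$\text{every finite subset of }L^s\text{ lies in }L^{sn}\text{ for all large }n.\tag{3}$$

**The Language Collections.** Let $\mathcal L_c$ consist of the restrictions of all $L^s$ to $B_c$. The omitted markers determine $s$, so instances correspond bijectively to tuples $p=(s_1,\dots,s_k)$ of nodes. Write $L^p$ for the instance given by $p$. When $x$ exceeds every entry of every node in $p$,
$$L^p(w_x)=\bigcup_{c=1}^k\bigl(\phi_x(s_c)\cap B_c\bigr).\tag{4}$$

**A Branch Gives a Generator.** Let $\beta$ be a branch of $T$. Let $N(p)$ be the maximum of all entries of the nodes in $p$ and all the numbers $\beta(\lfloor|s_c|/k\rfloor)$. Give $L^p$ the witness
$$D_p=\{(\mu_{i,s_cn},\,i): c\in[k],\ i\in B_c,\ n\le N(p)\}\subseteq L^p .$$
By Lemma 5.2, it suffices to show that every compatible chain $L^{p^0}\supseteq\dots\supseteq L^{p^\ell}$ has infinitely many common safe strings.

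Write $p^t=(s^t_1,\dots,s^t_k)$, and let $t<t'$ and $i\in B_c$. The $i$-th component of $L^{p^{t'}}$ omits $\mu_{i,s^t_c}$ by inclusion. It contains $\mu_{i,s^t_cn}$ for all $n\le N(p^t)$ by compatibility. Therefore
$$s^{t'}_c=s^t_c\quad\text{or}\quad s^{t'}_c\succeq s^t_cn\ \text{ for some }n>N(p^t).\tag{5}$$

The *path* of source $c$ is the set of prefixes of $s^\ell_c$. Let $F$ be the union of the paths. The *arrival time* $\theta(r)$ of $r\in F$ is the least $t$ such that $r$ is a prefix of a node in $p^t$. Call $r$ *visited* if it equals some $s^t_c$.

**Claim 2.** *If $r$ is on the path of $c$, then $r\preceq s^t_c$ if and only if $t\ge\theta(r)$.*

The forward implication follows from the definition. For the converse, by (5) it suffices to treat $t=\theta(r)$. If $s^t_c$ were a proper prefix of $r$, then by (5) the next entry of $r$ would exceed $N(p^t)$. But $r$ is a prefix of a node in $p^t$, so its entries are at most $N(p^t)$. This proves the claim.

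It follows that a visited node $r$ occurs in $p^{\theta(r)}$. Indeed, if $r=s^t_c$, then $r\preceq s^{\theta(r)}_c\preceq s^t_c=r$.

**Claim 3.** *If every prefix of $s\in F$ is visited, then $s$ is live.*

Fix $a<\lfloor|s|/k\rfloor$, and consider the $k+1$ prefixes of $s$ with lengths $ka,\dots,ka+k$. Their arrival times are nondecreasing. They are not all equal, because one tuple $p^t$ contains at most $k$ nodes. So two consecutive prefixes $r$ and $rn$ among them have $\theta(r)<\theta(rn)$.

By Claim 2, a source whose path contains $s$ is exactly at $r$ at time $\theta(r)$. By (5), $n>N(p^{\theta(r)})\ge\beta(a)$, and the entry $n$ lies in block $a$. Since $a$ was arbitrary, a prefix of $\beta$ shows that $s$ is live. This proves the claim.

**Finding Common Safe Strings.** A *gap* is an unvisited node of $F$ whose proper prefixes are all visited. The empty node may be a gap. Distinct gaps are incomparable, so each path contains at most one.

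List the gaps as $g_1,\dots,g_h$ in nondecreasing order of arrival time, where possibly $h=0$. Let $G_j$ be the union of the sources whose paths contain $g_j$. If any sources remain, their union forms one last part. This gives a schedule $(G_1,\dots,G_m)$.

Since $P$ is wild, this schedule has a fragile descent $v_0,\dots,v_m$, with forbidden profiles $z_j$ as in (2). Label $F$ by
$$\lambda(r)=\begin{cases}v_0&\text{if no gap is a prefix of }r,\\ z_j&\text{if }r=g_j,\\ v_m\cap G_j&\text{if }g_j\text{ is a proper prefix of }r.\end{cases}$$
Property (A1) follows from (2). A node of $F$ that is not live has a gap as a prefix by Claim 3, so (A2) holds too. By Claim 1, there are infinitely many $x$ that exceed all entries occurring in $F$ and for which $\phi_x$ restricts to $\lambda$.

Fix such an $x$ and a time $t$, and let $e$ be the number of gaps with arrival time at most $t$. Consider a source $B_c\subseteq G_j$.

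- If $j\le e$, then $g_j\preceq s^t_c$ by Claim 2. The prefix is proper because $g_j$ is unvisited. So $\lambda(s^t_c)\cap B_c=v_m\cap B_c$.
- If $j>e$, then no gap is a prefix of $s^t_c$. So $\lambda(s^t_c)\cap B_c=v_0\cap B_c$.

By (1) and (4), $L^{p^t}(w_x)=v_e$, which is allowed. Thus $w_x$ is safe throughout the chain. This shows that $\mathcal L(T)$ is safely generatable.

For a one-member chain this argument needs no branch. Claim 2 is immediate. Claim 3 holds because at most $k$ nodes are visited, which forces $|s|<k$. This proves (a) for every $T$.

**A Generator Gives a Branch.** Let $A$ succeed. Let $r_0$ be the empty node, and choose $\tau_0$ that locks $L^{r_0}$. Given $r_j$ and $\tau_j$, use (3) to choose $r_{j+1}=r_jn$ such that $L^{r_{j+1}}$ contains the examples in $\tau_j$. Extend $\tau_j$ to a sequence $\tau_{j+1}$ that locks $L^{r_{j+1}}$.

The sequence $\tau_j$ locks all of $L^{r_0},\dots,L^{r_j}$. By (a) and Lemma 3.2(b), these instances have infinitely many common safe strings. No marker is safe for any $L^s$. So some common safe string is $w_x$ with $x$ larger than every entry of $r_j$. The labeling $\phi_x$ gives every prefix of $r_j$ an allowed profile, and therefore $r_j$ is live by (A2).

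Let $b(a)$ be the largest entry in block $a$ of the infinite sequence $\bigcup_j r_j$. Since every $r_j$ is live, the finitely branching tree
$$T_b=\{u\in T: u(a)\le b(a)\text{ for all }a<|u|\}$$
is infinite. König's lemma gives a branch, which completes (b).

If $T$ is computable, then by (a) it is decidable whether a given output is correct for $L^s$. Hence $A'$ decides whether a sequence locks $L^s$, and it can carry out the construction and compute $b$. Then $A''$ decides which nodes of $T_b$ have extensions of every greater length, and so computes a branch. This proves (c). ∎

*Proof of Theorem 3.1, part 3.* The condition in Lemma 5.2 asserts the existence of one sequence of finite sets with an arithmetical property. It is therefore analytic, and $\Sigma^1_1$ for regular presentations. For the lower bounds we use three classical facts (Kechris, 1995, §27; Rogers, 1967, Chapter 16).

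- The set of trees with a branch is complete analytic under continuous reductions.
- There is a uniformly computable sequence of trees for which having a branch is $\Sigma^1_1$-complete.
- Some computable tree has a branch but no hyperarithmetic branch (Kleene).

The map $T\mapsto\mathcal L(T)$ is computable, and hence continuous. So the first two facts and Theorem 5.1(b) give completeness. Hyperarithmetic sets are closed under the jump and under Turing reducibility. So the third fact and Theorem 5.1(b,c) give the last assertion. ∎

**Why Do We Need Blocks?** In a single move, several sources can land on consecutive nodes of one path. No node is skipped, yet the generator's witness constrains only the first new entry. With $k$ sources, one move covers at most $k$ consecutive nodes in this way. Every block of $k$ entries therefore contains one that the generator has forced to be large.

## 6 Tame and Wild Cases

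### 6.1 With a True Language, Only Reversals Matter

In this section we name indices after their languages. A source $B$ is a *blacklist* if deleting elements of $B$ from an allowed profile always leaves it allowed. A *reversal* is a triple of profiles $u\supseteq z\supseteq w$ with $u$ and $w$ allowed and $z$ forbidden.

**Theorem 6.1.** *Suppose that $P$ is nonempty and that every allowed profile contains the index $K$. Then $P$ is wild if and only if it has a reversal in which $u\setminus w$ meets no blacklist.*

*Proof.* Suppose there is such a reversal. A trivial policy meeting the hypothesis allows exactly the profiles containing $K$, and so has no reversal. Thus $P$ is nontrivial.

Fix a schedule, and let $G_a$ be the part containing $K$. For any descent and any $j\ne a$, the profile $z_j=v_m\cap G_j$ is forbidden. So we only need a descent and a suitable $z_a$.

If $u\setminus w\subseteq G_a$, take the descent that changes from $u$ to $w$ at step $a$, with $z_a=z$. Otherwise some source $B$ outside $G_a$ is not a blacklist. Then there are an allowed $v$ and a forbidden $z'\subseteq v$ with $v\setminus z'\subseteq B$. Take the constant descent at $v$, with $z_a=z'$. Hence $P$ is wild.

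Now suppose there is no such reversal. Let $G_1$ be the union of the sources that are not blacklists, which include the source of $K$. Let $G_2$ be the union of the rest, omitted if empty. Take any descent and any $z$ with $v_m\cap G_1\subseteq z\subseteq v_0$.

The profile $z'=z\cup(v_0\setminus G_1)$ lies between $v_1$ and $v_0$. Since $v_0\setminus v_1\subseteq G_1$, it is allowed. We obtain $z$ from $z'$ by deleting elements of blacklists, so $z$ is allowed too. No descent for this schedule is fragile. ∎

The table applies the theorem. Each language is its own source unless stated otherwise, and profiles are written as words.

| Rule | Strings removed from $K$ | Class | Reason |
|---|---|---|---|
| A ban | $H$ | tame | There is no reversal. |
| A ban and an independent exemption list | $H\setminus E$ | tame | Every reversal drops the blacklist $H$. |
| A ban and its own exceptions, with $\{H,E\}$ one source | $H\setminus E$ | wild | $KHE\supseteq KH\supseteq K$, and there is no blacklist. |
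| Different bans inside and outside topic $C$ | $(H_1\cap C)\cup(H_2\setminus C)$ | tame | Every reversal drops one of the blacklists $H_1,H_2$. |
| A whitelist inside $C$ and a ban outside | $(C\setminus W)\cup(H\setminus C)$ | wild | $KCW\supseteq KC\supseteq K$, and only $H$ is a blacklist. |
| Avoid strings on which two reviewers disagree | $H_1\triangle H_2$ | wild | $KH_1H_2\supseteq KH_1\supseteq K$, and there is no blacklist. |

### 6.2 The Original Problem Has an Exact Characterization

**Corollary 6.2.** *Safe generation from $K\setminus H$ is possible for collections $\mathcal L_K$ and $\mathcal L_H$ if and only if every pair $(K,H)$ satisfies the following.*

1. *If $K\setminus H$ is infinite, there is a finite $D\subseteq K$ such that $K'\setminus H$ is infinite for all $K'\in\mathcal L_K$ with $D\subseteq K'\subseteq K$.*
2. *If $K\setminus H$ is finite, there is a finite $D\subseteq H$ such that $K\setminus H'$ is finite for all $H'\in\mathcal L_H$ with $D\subseteq H'\subseteq H$.*

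*Proof.* The policy is tame, so we compare the two conditions with the tell-tale condition. Applying the latter to the chains $(K,H)\supseteq(K',H)$ and $(K,H)\supseteq(K,H')$ gives conditions 1 and 2.

Conversely, consider a chain from $(K,H)$ to $(K',H')$. Its common safe strings are exactly $K'\setminus H$, and each of its safe languages is contained in $K\setminus H'$. So the two conditions supply tell-tales. ∎

This covers both positive cases of AAK. If all differences are infinite, take $D=\emptyset$. If both collections are identifiable, Angluin's tell-tales force $K'=K$ and $H'=H$.

### 6.3 Cyclic Overrides Are Wild

Theorem 6.1 uses schedules with at most two parts. General policies can need arbitrarily many.

Take a finite directed graph with at least one edge and no loops. Give each vertex $a$ a language $X_a$ and each edge $e$ a topic language $C_e$, all in separate sources. Allow a string if it lies in exactly one topic $C_e$ and, for that edge $e=(a,b)$, lies outside $X_b\setminus X_a$. Thus, within topic $e$, list $a$ overrides a ban by list $b$.

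**Proposition 6.3.** *This policy is tame if the graph is acyclic, and wild otherwise. A schedule with no fragile descent must place $X_a$ strictly before $X_b$ for every edge $(a,b)$.*

*Proof.* The profiles $\{X_a\}$, and $\{C_e,X_b\}$ for $e=(a,b)$, are forbidden, while $\{C_e\}$ is allowed. So the policy is nontrivial.

Suppose a schedule does not place $X_a$ strictly before $X_b$ for some edge $e=(a,b)$. Then it has a descent from $\{C_e,X_a,X_b\}$ to $\{C_e\}$. This descent is fragile, with every $z_j=\{C_e,X_b\}$. That proves the second assertion, and shows that a cycle makes the policy wild.

If the graph is acyclic, use the parts $\{X_a\}\cup\{C_e:e\text{ leaves }a\}$ in topological order. All profiles of a descent contain the same topic $C_e$, say with $e=(a,b)$. Let $G_j$ be the part containing $X_a$. Since $v_j$ is allowed, (1) gives $X_a\in v_m$ or $X_b\notin v_0$. In either case every profile between $v_m\cap G_j$ and $v_0$ is allowed, so the descent is not fragile. ∎

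## 7 Conclusion

The logical form of a safety policy determines whether the possibility of safe generation can be turned into an algorithm. For tame policies over regular languages, one algorithm works whenever anything does. For wild policies, a successful generator may exist although no program implements one, and no Borel condition says when one exists.

The examples suggest how a policy can be kept tame. Bans may depend on context. Exemption lists may be added if they vary independently of the bans they override. Topic-specific overrides should follow a fixed order of priority.

These results concern deterministic generators and worst-case enumerations, and they give no convergence rates. The necessity proof for tame policies also uses AAK's requirement to abstain when the safe language is finite. Our lower bounds for wild policies hold without that requirement, but we leave open how the tame policies divide once it is dropped.
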